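# FedGWD: Minimax-Optimal Federated Conversational Bandits with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated conversational bandits, $M$ clients with different sets of $K$ arms in $\mathbb R^d$ learn a common preference vector from rewards and from questions about key terms. FedConPE achieves regret $O\big(\sqrt{dMT\log(KM\log T/\delta)}\big)$ when the key terms cover every direction, against a lower bound of $\Omega(\sqrt{dMT})$. In this paper, we close this gap. We introduce FedGWD, which needs no conversations and, up to a lower-order term, has regret
$$O\Big(\sqrt{dMT\,(\Lambda+\log(1/\delta))}\Big),\qquad \Lambda=\min\Big\{d,\ \log\frac{eK}{\lceil d/M\rceil}\Big\}.$$
We prove a matching lower bound for all $K\ge d\ge2$ and all $M$, even with unlimited communication and one arbitrary key term per client per round. To our knowledge, the exact rate is new even for one client. FedGWD can also be run with communication $\widetilde O(dM+d^2)$ in place of $\widetilde O(d^2M)$.

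## 1 Introduction

A large recommender system runs on many servers, each with its own catalogue. The servers learn faster if they pool what they observe, and they can also ask users about *key terms* such as genres or topics. Li, Liu and Lui [2024] formalized this as the federated conversational bandit problem and proposed FedConPE. Its successor MACO [Dai et al., 2025] is cheaper to compute and has the same regret and communication bounds.

These results leave three problems open.

- Firstly, the upper and lower bounds differ by a factor that grows with $K$, $M$ and $T$. Recent single-client results remove parts of this factor, but they do not determine the dependence on $K$ or $M$.
- Secondly, both algorithms assume that every unit vector has inner product at least a constant $\beta$ with some key term. A spherical cap of this size has measure at most $e^{-\beta^2d/2}$, so exponentially many key terms are required.
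- Thirdly, every client sends a $d\times d$ matrix in each of $O(\log T)$ phases.

To address them, we propose FedGWD (**Fed**erated **G**ap-**W**eighted **D**esign). It replaces elimination by weights that decrease with an arm's estimated gap. The clients compute a joint design without pooling their arm sets, and each resolves a shortlist of $\lceil d/M\rceil$ arms on its own. Appendix F reviews related work and credits the techniques we build on.

Our contributions are the following.

- We remove $\log M$ and $\log\log T$ from the leading regret term and replace $\log K$ by $\Lambda$, with no assumption on key terms (Theorem 1).
- We prove that the resulting rate is optimal up to an absolute constant, both in expectation and with high probability (Theorem 2).
- We give an implementation with communication $\widetilde O(dM+d^2)$, and a simpler one whose cost grows as $\log\log T$ (Theorem 3).

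## 2 Problem Formulation

### 2.1 Federated Conversational Bandits

We use the model of Li et al. [2024]. Write $[M]=\{1,\dots,M\}$, $\|x\|_V^2=x^\top Vx$ and $y_+=\max\{y,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Client $i\in[M]$ has a fixed set $\mathcal A_i$ of $K$ arms spanning $\mathbb R^d$, where $K\ge d\ge2$. In round $t\in[T]$ it pulls $a_{i,t}\in\mathcal A_i$ and observes $x_{i,t}=\langle a_{i,t},\theta^*\rangle+\eta_{i,t}$. The horizon $T$ is known. A conversation returns the inner product of a key term with $\theta^*$ plus noise, and costs neither time nor regret.

Let $a_i^*$ be an optimal arm of client $i$, let $v_i^*=\langle a_i^*,\theta^*\rangle$, and let $\Delta_i(a)=v_i^*-\langle a,\theta^*\rangle$. The regret is
$$R_M(T)=\sum_{i=1}^M\sum_{t=1}^T\Delta_i(a_{i,t}).$$

**Assumption 1.** Arms and key terms are unit vectors, and $\|\theta^*\|\le1$. With observations ordered by round and then by client, each noise term satisfies $\mathbb E[e^{\lambda\eta}\mid\text{past}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

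The set of key terms may be empty.

### 2.2 Communication Model

The clients are synchronized and exchange messages only with a central server, without delay. As in Li et al. [2024], the communication cost is the total number of scalars sent.

## 3 Algorithms & Theoretical Analysis

### 3.1 Challenges

An eliminated arm never returns. The analysis of FedConPE therefore requires all confidence intervals to hold at once, and a union bound over arms, clients and phases produces its logarithm. To reach the optimal rate, an algorithm must tolerate errors at some clients and in some phases. It must even tolerate errors on the few worst-estimated arms of each client, since for $K=d$ and $M=1$ the optimal regret contains no logarithm at all.

### 3.2 Intuition of Weighting and Shortlisting

We explore each arm at a rate that decreases with its estimated gap. A misjudged arm is still explored, so the estimation error obeys a contracting recursion. We track a high moment of this error, averaged over clients. The triangle inequality then replaces the union bounds over clients and phases.

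Each client can also afford to solve a bandit problem with about $d/M$ arms alone, because $M\sqrt{(d/M)T}=\sqrt{dMT}$. The shared estimate thus only needs to put one good arm among the top $k=\lceil d/M\rceil$. This depends on the average of the $k$ largest errors, which scales as $\sqrt{\log(eK/k)}$.

### 3.3 FedGWD Algorithms

Given $\delta\in(0,1)$, set
$$k=\lceil d/M\rceil,\quad \Lambda=\min\{d,\log(eK/k)\},\quad p=\Lambda+\log(2/\delta),\quad \varepsilon=\sqrt{dp/(MT)}.$$
If $\varepsilon\ge1/2$, the clients play arbitrary arms. Otherwise, let $L$ be the least positive integer with $\varepsilon\,2^{(7/12)(3/2)^L}\ge1$. Put $\varepsilon_0=1$, and for $\ell\in[L]$ put
$$z_\ell=(3/2)^{L-\ell},\quad n_\ell=d+\lceil 2^{1-z_\ell}T\rceil,\quad \varepsilon_\ell=\varepsilon\,2^{7z_\ell/12},\quad s_\ell=1+\Big\lfloor\frac{6\log_2(K/k)}{z_\ell}\Big\rfloor .$$

The server provides two services.

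- **Leverage.** Client $i$ holds a matrix $V_i\succeq0$ and $K$ vectors. Let $V=I+\sum_iV_i$. For each of its vectors $x$, the client obtains a number $\lambda(x)$ with $\|x\|^2_{V^{-1}}\le\lambda(x)\le9\|x\|^2_{V^{-1}}$.
- **Regress.** Client $i$ holds $G_i=\sum_t a_{i,t}a_{i,t}^\top$ and $W_i=\sum_t a_{i,t}x_{i,t}$, summed over a set of its pulls. Let $G=I+\sum_iG_i$ and $W=\sum_iW_i$. All clients obtain $\widehat\theta$ with $\|\widehat\theta-G^{-1}W\|_G\le1$.

#### 3.3.1 Client-side Algorithm

The routine $\mathrm{LocalUCB}(\mathcal S,n)$ plays $n$ rounds on a set $\mathcal S$ of $k$ arms, starting with no data. It first pulls each arm once, as far as time allows. It then always pulls an arm maximizing
$$\frac{\text{sum of the arm's rewards}+\gamma}{\text{number of its pulls}},\qquad\gamma=\sqrt{np/k}.$$

**Algorithm 1 (client $i$).** Set $\widehat\theta_0=0$. For $\ell=1,\dots,L$, stopping after round $T$:

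1. Let $\mathcal S_i$ consist of $k$ arms with the largest values of $\langle a,\widehat\theta_{\ell-1}\rangle$. Run $\mathrm{LocalUCB}(\mathcal S_i,n_\ell)$.
2. If $k\ge2$, let $\widehat v_i$ be the average reward of this run. If $k=1$, let $\widehat v_i=\max_{a\in\mathcal A_i}\langle a,\widehat\theta_{\ell-1}\rangle$. For $a\in\mathcal A_i$ define
$$\widehat\Delta_i(a)=(\widehat v_i-\langle a,\widehat\theta_{\ell-1}\rangle)_+,\qquad \nu_i(a)=\frac{n_\ell\,\varepsilon_{\ell-1}}{\varepsilon_{\ell-1}+\widehat\Delta_i(a)},\qquad\tilde a=\sqrt{\nu_i(a)}\,a .$$
3. Set $\pi_i^0\equiv1/K$. For $j=0,\dots,s_\ell-1$, call Leverage with $V_i=\sum_a\pi_i^j(a)\tilde a\tilde a^\top$ to get $\lambda_i^j(a)=\lambda(\tilde a)$, and set
$$w_i^j=\frac{18d}M+\sum_a\pi_i^j(a)\lambda_i^j(a),\qquad \pi_i^{j+1}(a)=\frac{\pi_i^j(a)\lambda_i^j(a)}{w_i^j}.$$
4. Let $\bar\pi_i=s_\ell^{-1}\sum_{j<s_\ell}\pi_i^j$. Compute the sparse weights $\pi_i'$ of Lemma 8.
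5. Pull each arm $\lceil\pi_i'(a)\nu_i(a)\rceil$ times. These are the *design pulls*. Then run LocalUCB on $\mathcal S_i$ for the number of rounds that brings this step to length $17n_\ell$.
6. Call Regress on the design pulls of this phase to get $\widehat\theta_\ell$.

#### 3.3.2 Server-side Algorithm

The *exact server* collects the clients' matrices and vectors and broadcasts $V$ or $G^{-1}W$. The *sketched server* avoids collecting the matrices.

Let $J=\lceil\log_2(17M(d+T))\rceil$ and $q=\lceil C_1\log(KMT/\delta)\rceil$, where $C_1$ is a large absolute constant. A *sketch* of $H\succ0$ is the matrix $\Phi H^{-1/2}$, where $\Phi\in\mathbb R^{q\times d}$ has fresh independent $\mathcal N(0,1/q)$ entries.

**Algorithm 2 (sketched server).** In a Regress call, take $V_i=G_i$.

1. Each client writes $V_i=\sum_z zz^\top$ with at most $d$ nonzero vectors $z$. The server sets $H_J=2^JI$.
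2. For $j=J-1,\dots,0$, broadcast a sketch $P$ of $H_{j+1}$. The clients upload each $z/\sqrt{\alpha_z}$ independently with probability $\alpha_z=\min\{1,6q\|Pz\|^2\}$. Set $H_j=2^jI+\sum_{z\text{ uploaded}}zz^\top/\alpha_z$.
3. For Leverage, broadcast a sketch $P$ of $H_0$. The clients use $\lambda(x)=3\|Px\|^2$.
4. For Regress, start from $\theta=0$ and repeat $q$ times: collect the vectors $W_i-G_i\theta$, set $\theta\leftarrow\theta+\frac12H_0^{-1}(W-G\theta)$, and broadcast $\theta$.

If a failed call makes a step of Algorithm 1 impossible, the client plays arbitrary arms.

### 3.4 Theoretical Analysis

Theorems 1, 2 and 3 are proved in Appendices C, D and E.

**Theorem 1 (Regret upper bound).** *With either server, FedGWD starts no conversations and, with probability at least $1-\delta$,*
$$R_M(T)\le C\sqrt{dMT\,(\Lambda+\log(1/\delta))}+C\,dM\log\log(16MT).$$
*When run with $\delta=1/2$, it satisfies $\mathbb ER_M(T)\le C\sqrt{dMT\Lambda}+C\,dM\log\log(16MT)$.*

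*Remark 1.* The first term dominates once $T\ge dM(\log\log 16MT)^2$. The bound of Li et al. [2024] likewise discards lower-order terms, under $T\gg M,d$. Our leading term is never larger in order than theirs. It is smaller by an unbounded factor as $M$ or $T$ grows, and also as $d$ grows with $K=O(d)$ and $M=O(1)$.

**Theorem 2 (Regret lower bound).** *Let $K\ge d\ge2$, $M\ge1$, $B\ge0$ and $0<\delta\le1/16$, and suppose $MT+B\ge3d(d+\log(1/\delta))$. There are arm sets with the following property under standard Gaussian noise. For every set of key terms and every policy with at most $B$ conversations in total and unlimited communication, some $\theta^*$ with $\|\theta^*\|\le1$ gives*
$$\Pr\left[R_M(T)\ge c\,MT\sqrt{\frac{d\,(\Lambda+\log(1/\delta))}{MT+B}}\right]\ge\delta .$$

*Remark 2.* One key term per client per round means $B\le MT$, and then Theorem 2 matches Theorem 1. Take $\delta=1/16$ and a horizon satisfying both Remark 1 and Theorem 2. The minimax expected regret, with or without conversations, is then
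$$\Theta\left(\sqrt{dMT\,\min\Big\{d,\ \log\frac{eK\min\{M,d\}}{d}\Big\}}\right).$$
For one client and $d\le K\le2^d$, this is $\Theta(\sqrt{dT\log(eK/d)})$. For $K=d\le M$, it is $\Theta(\sqrt{dMT\log d})$. So $M$ heterogeneous clients can be strictly harder than one client with horizon $MT$.

**Theorem 3 (Communication cost).** *With the exact server, the cost is*
$$O\big(d^2M\,(\log(K/k)+\log\log(16MT))\big).$$
*With the sketched server, with probability at least $1-\delta/(2MT)$, every call meets its specification and the cost is*
$$O\big((dM+d^2)\log^3(KMT/\delta)\big).$$

*Remark 3.* The first bound is $O(d^2M\log T)$ whenever $K$ and $M$ are polynomial in $T$, and it is $o(d^2M\log T)$ if also $K=T^{o(1)}$. It can exceed the cost of FedConPE when $K$ is superpolynomial in $T$. The second bound saves a factor $\min\{d,M\}$, up to logarithms. Both implementations run in polynomial time.

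## 4 Performance Comparison

The table compares leading terms for heterogeneous fixed arm sets. The comparison is theoretical, and we report no experiments.

| Algorithm | Regret divided by $\sqrt{dMT}$ | Communication | Key terms |
|---|---|---|---|
| Fed-PE [Huang et al., 2021] | $\sqrt{\log(KMT)}$ | $M(d^2+dK)\log T$ | none |
| FedConPE, MACO | $\sqrt{\log(KM\log T/\delta)}$ | $d^2M\log T$ | must cover all directions |
| FedGWD, exact | $\sqrt{\Lambda+\log(1/\delta)}$ | $d^2M(\log\frac Kk+\log\log MT)$ | none |
| FedGWD, sketched | $\sqrt{\Lambda+\log(1/\delta)}$ | $(dM+d^2)\log^3\frac{KMT}\delta$ | none |
| Lower bound (Theorem 2) | $\sqrt{\Lambda+\log(1/\delta)}$ | unlimited | any, $B\le MT$ |

## 5 Conclusion

We determined the minimax regret of federated conversational bandits with finite heterogeneous arm sets, up to an absolute constant and for all sufficiently long horizons. The optimal rate is attained without conversations and with communication $\widetilde O(dM+d^2)$. We leave open the optimal communication cost and the exact rate at short horizons.

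## Appendix A. Summary of Notations

| Symbol | Meaning |
|---|---|
| $k,\ p$ | Shortlist size and moment order; $k\le d$ and $p\ge\Lambda\ge1$ |
| $n_\ell,\ \varepsilon_\ell,\ s_\ell$ | Length parameter, target accuracy and number of design iterations in phase $\ell$ |
| $\lVert X\rVert_{L^p}$ | $(\mathbb E\lvert X\rvert^p)^{1/p}$ |
| $V(\pi)$ | $I+\sum_i\sum_{a\in\mathcal A_i}\pi_i(a)\tilde a\tilde a^\top$ |
| $\Psi_i(f)$ | $f(a_i^*)$ plus the average of the $k$ largest values of $f:\mathcal A_i\to[0,\infty)$ |

The functional $\Psi_i$ is monotone, subadditive and positively homogeneous, and $\Psi_i(1)=2$. Symbols introduced within an appendix are local to it.

## Appendix B. Preliminaries

We use the following known results without proof.

**Lemma 1 (Subgaussian variables).**

(a) *If $X$ is 1-subgaussian, then $\|X\|_{L^p}^2\le\|X^2\|_{L^p}\le4p$.*

(b) *If $Y\ge0$ and $\Pr[Y>y]\le e^{-y/\mu}$ for all $y>0$, then $\|Y\|_{L^p}\le p\mu$.*

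(c) *(Ville's inequality.) Let $N_t$ be the number of pulls of an arm up to time $t$, and $X_t$ the sum of their noise terms. For $u,y>0$, $\Pr[\exists t:X_t\ge uN_t+y]\le e^{-2uy}$. The same holds for $-X_t$.*

**Lemma 2 (Batson et al., 2012).** *Given $y_1,\dots,y_N\in\mathbb R^D$, one can find in polynomial time weights $\alpha_j\ge0$, at most $4D$ of them nonzero, with $\sum y_jy_j^\top\preceq\sum\alpha_jy_jy_j^\top\preceq9\sum y_jy_j^\top$.*

**Lemma 3 (Random matrices).**

(a) *For fixed $x$ and $\Phi$ as in Section 3.3.2, $\frac12\|x\|^2\le\|\Phi x\|^2\le\frac32\|x\|^2$ with probability at least $1-2e^{-q/32}$.*

(b) *[Tropp, 2012] If independent $d\times d$ matrices satisfy $0\preceq X_j\preceq I/q$ and $\sum\mathbb EX_j=I$, then $\frac12I\preceq\sum X_j\preceq\frac32I$ with probability at least $1-2de^{-q/12}$.*

**Lemma 4 (Lattimore and Szepesvári, 2020, Chapters 14–15).** *Let $P,P'$ be the laws of an adaptive sequence of linear observations at vectors $x_t$, with standard Gaussian noise, under parameters $\theta,\theta'$. Then $\mathrm{KL}(P\|P')=\frac12\mathbb E_P\sum_t\langle x_t,\theta-\theta'\rangle^2$. Moreover, $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}/2}$, and $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $A$.*

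## Appendix C. Proof of Theorem 1 (Regret Upper Bound)

If $\varepsilon\ge1/2$, then $R_M(T)\le2MT\le4\sqrt{dMTp}$, so assume $\varepsilon<1/2$. Until the last paragraph of this appendix, assume that every server call meets its specification. Since $n_L\ge T$, the horizon ends by phase $L$. We let all $L$ phases finish, which can only increase the regret.

**Lemma 5 (Schedule).** *We have $L=O(\log\log16MT)$, $\varepsilon_\ell\le\varepsilon_{\ell-1}$, and*
$$(K/k)^{1/s_\ell}\frac{dp}{Mn_\ell}\le\varepsilon_\ell^2,\qquad\sum_\ell n_\ell\varepsilon_{\ell-1}\le C(T\varepsilon+dL),\qquad\sum_\ell s_\ell\le L+18\log_2\frac Kk .$$

*Proof.* The bound on $L$ follows from $1/\varepsilon\le\sqrt{MT}$. Minimality of $L$, together with $\varepsilon<1/2$, gives $\varepsilon_1<1$. Hence the $\varepsilon_\ell$ decrease.

The first displayed inequality follows from $(K/k)^{1/s_\ell}\le2^{z_\ell/6}$ and $dp/(Mn_\ell)\le\varepsilon^22^{z_\ell}$.

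For the second, $\varepsilon_{\ell-1}\le\min\{1,\varepsilon2^{7z_\ell/8}\}$, where the case $\ell=1$ uses the definition of $L$. Thus $n_\ell\varepsilon_{\ell-1}\le d+1+2T\varepsilon2^{-z_\ell/8}$, and $\sum_\ell2^{-z_\ell/8}\le C$.

The third follows from $\sum_\ell1/z_\ell\le3$. ∎

**Lemma 6 (Local regret).** *The regret of $\mathrm{LocalUCB}(\mathcal S,n)$ against the best arm of $\mathcal S$ has $L^p$ norm at most $8\sqrt{ndp/M}$, conditionally on the history before the run.*

*Proof.* The regret is zero if $k=1$ or $n=0$. Otherwise $k\le2d/M$. Let $\mu_a$ denote the mean of arm $a$ and let $b$ be a best arm in $\mathcal S$. With $X_{a,t},N_{a,t}$ as in Lemma 1(c), define
$$U=\max_{t:N_{b,t}\ge1}\frac{(-X_{b,t}-\gamma)_+}{N_{b,t}},\qquad Y_a=\max_{t\ge0}\Big(X_{a,t}-\frac p\gamma N_{a,t}\Big),$$
where an empty maximum is zero. Lemma 1(c) gives $\Pr[U>u]\le e^{-2\gamma u}$ and $\Pr[Y_a>y]\le e^{-2py/\gamma}$. Hence $\|U\|_{L^p}\le p/(2\gamma)$ and $\|Y_a\|_{L^p}\le\gamma/2$.

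Suppose $a$ is pulled $m+1\ge2$ times. Just before its last pull, its index is at least that of $b$, which is at least $\mu_b-U$. Therefore
$$m(\mu_b-\mu_a)\le mU+\gamma+Y_a+mp/\gamma.$$
Summing over arms and adding the first pulls, the regret is at most
$$2\min\{k,n\}+nU+k\gamma+\sum_aY_a+np/\gamma.$$
Its $L^p$ norm is at most $2\sqrt{kn}+\frac32np/\gamma+\frac32k\gamma\le5\sqrt{nkp}\le 8\sqrt{ndp/M}$. ∎

**Lemma 7 (Joint design).** *In phase $\ell$, we have $0<\bar\pi_i(a)\le1/k$ and $\sum_a\bar\pi_i(a)\le1$. Moreover, the numbers $\omega_i=\max_{a\in\mathcal A_i}\|\tilde a\|^2_{V(\bar\pi)^{-1}}$ satisfy $\sum_i\omega_i\le27d\,(K/k)^{1/s_\ell}$.*

*Proof.* Write $s=s_\ell$. By construction, each $\pi_i^j$ is positive and has total mass at most 1. Since $V(\pi^j)\succeq\pi_i^j(a)\tilde a\tilde a^\top$, we have $\pi_i^j(a)\lambda_i^j(a)\le9$. Thus $\pi_i^{j+1}(a)\le\min\{1,M/(2d)\}\le1/k$. Also $\pi_i^0(a)\le1/k$. This proves the claims about $\bar\pi_i$.

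Next,
$$\sum_iw_i^j\le18d+9\operatorname{tr}\big(I-V(\pi^j)^{-1}\big)\le27d,$$
and the update telescopes to
$$\prod_{j<s}\frac{\lambda_i^j(a)}{w_i^j}=K\pi_i^s(a)\le K/k.$$
For $x\ne0$, the function $V\mapsto1/\|x\|_{V^{-1}}^2=\min\{y^\top Vy:\langle x,y\rangle=1\}$ is concave, and $V(\bar\pi)$ is the average of the $V(\pi^j)$. So $\|\tilde a\|^2_{V(\bar\pi)^{-1}}$ is at most the harmonic mean of the $\lambda_i^j(a)$. Comparing harmonic, geometric and arithmetic means gives
$$\|\tilde a\|^2_{V(\bar\pi)^{-1}}\le\Big(\prod_{j<s}\lambda_i^j(a)\Big)^{1/s}\le(K/k)^{1/s}\,\frac1s\sum_{j<s}w_i^j .$$
Maximize over $a$ and sum over $i$. ∎

**Lemma 8 (Sparse weights).** *Client $i$ can compute weights $\pi_i'\ge0$, supported on at most $8d$ arms and of total mass at most 9, such that*
$$\sum_a\pi_i'(a)\tilde a\tilde a^\top\succeq\sum_a\bar\pi_i(a)\tilde a\tilde a^\top,\qquad\sum_a\pi_i'(a)f(a)\le18\,\Psi_i(f)\quad\text{for all }f\ge0.$$

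*Proof.* Group the arms greedily, closing a group as soon as its $\bar\pi_i$-mass reaches $1/k$. This gives at most $k$ groups, each of mass at most $2/k$. Let $h(a)$ be the group of $a$. Apply Lemma 2 to the vectors $\sqrt{\bar\pi_i(a)}\,(\tilde a,e_{h(a)})\in\mathbb R^{d+k}$, and set $\pi_i'(a)=\alpha_a\bar\pi_i(a)$.

The support has size at most $4(d+k)\le8d$. The upper left $d\times d$ block gives the matrix inequality. The last $k$ diagonal entries show that the mass of each group grows by a factor of at most 9. Hence the total mass is at most 9, and
$$\sum_a\pi_i'(a)f(a)\le\frac{18}k\sum_h\max_{a:h(a)=h}f(a)\le18\,\Psi_i(f).\qquad∎$$

In particular, a client makes at most $9n_\ell+8d\le17n_\ell$ design pulls, so step 5 is well defined.

We measure the error of $\widehat\theta_\ell$ by
$$u_{i,\ell}(a)=\Big(|\langle a,\widehat\theta_\ell-\theta^*\rangle|-\tfrac12\Delta_i(a)\Big)_+,\qquad E_{i,\ell}=\Psi_i(u_{i,\ell}),\qquad\bar E_\ell=\Big\|\frac1M\sum_iE_{i,\ell}\Big\|_{L^p}.$$

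**Lemma 9 (Gap estimates).** *In phase $\ell$, $\min_{a\in\mathcal S_i}\Delta_i(a)\le2E_{i,\ell-1}$. Moreover, there are random functions $f_i\ge0$ on $\mathcal A_i$ with*
$$\varepsilon_{\ell-1}+\widehat\Delta_i\le\tfrac32\Delta_i+f_i,\qquad\nu_i\Delta_i\le2n_\ell f_i,\qquad\Big\|\frac1M\sum_i\Psi_i(f_i)\Big\|_{L^p}\le5\bar E_{\ell-1}+C\varepsilon_{\ell-1}.$$

*Proof.* Write $u=u_{i,\ell-1}$ and $E=E_{i,\ell-1}$. The first claim is trivial if $a_i^*\in\mathcal S_i$. Otherwise each $a\in\mathcal S_i$ has estimated value at least that of $a_i^*$, so $\Delta_i(a)\le\frac12\Delta_i(a)+u(a)+u(a_i^*)$. Averaging over $\mathcal S_i$ proves the claim.

We next show that $|\widehat v_i-v_i^*|\le2E+\rho_i$ for some $\rho_i\ge0$ with $\|\rho_i\|_{L^p}\le C\varepsilon_\ell$.

- If $k=1$, then $\widehat v_i-v_i^*$ lies between $-u(a_i^*)$ and $\max_au(a)$. So $\rho_i=0$ works.
- If $k\ge2$, let $n_\ell\rho_i$ be the regret in step 1 against the best arm of $\mathcal S_i$, plus the absolute value of the total noise in that step. Here $d>M$, so Lemmas 1(a), 6 and 5 give $\|\rho_i\|_{L^p}\le10\sqrt{dp/(Mn_\ell)}\le10\varepsilon_\ell$.

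Since $y\mapsto y_+$ is 1-Lipschitz,
$$|\widehat\Delta_i-\Delta_i|\le\tfrac12\Delta_i+u+2E+\rho_i.\tag{1}$$
Take $f_i=\varepsilon_{\ell-1}+u+2E+\rho_i$. The first inequality is immediate from (1). For the second, (1) gives $\Delta_i\le2(\widehat\Delta_i+u+2E+\rho_i)$, while $\nu_i\widehat\Delta_i\le n_\ell\varepsilon_{\ell-1}$ and $\nu_i\le n_\ell$. For the third, use $\Psi_i(f_i)\le2\varepsilon_{\ell-1}+5E+2\rho_i$. ∎

**Lemma 10 (Estimation error).** *$\bar E_\ell\le C\varepsilon_\ell$ for $0\le\ell\le L$.*

*Proof.* Since $\widehat\theta_0=0$, we have $\bar E_0\le2=2\varepsilon_0$. Fix $\ell\ge1$ and condition on the history before step 5. The design pulls, $G$ and the $\omega_i$ are then fixed.

Let $\zeta=G^{-1/2}\sum a_{i,t}\eta_{i,t}$, summed over the design pulls. For each fixed unit vector $y$, the variable $\langle y,\zeta\rangle$ is 1-subgaussian. Since
$$G^{1/2}(G^{-1}W-\theta^*)=\zeta-G^{-1/2}\theta^*,$$
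the vector $G^{1/2}(\widehat\theta_\ell-\theta^*)$ is within distance 2 of $\zeta$. Hence
$$|\langle a,\widehat\theta_\ell-\theta^*\rangle|\le Z(a)\|a\|_{G^{-1}},\qquad Z(a)=2+\frac{|\langle G^{-1/2}a,\zeta\rangle|}{\|a\|_{G^{-1}}}.$$

We claim that, conditionally,
$$\|\Psi_i(Z^2)\|_{L^p}\le Cp.\tag{2}$$
By Lemma 1(a), $\|Z(a)^2\|_{L^p}\le Cp$ for each arm, including $a_i^*$. There are two cases for the remaining term of $\Psi_i$.

- If $p\ge\log(K/k)$, bound the average of the $k$ largest values by $(\frac1k\sum_aZ(a)^{2p})^{1/p}$. Its $L^p$ norm is at most $(K/k)^{1/p}Cp\le eCp$.
- Otherwise $p\ge d$. Take a $\frac12$-net of the unit sphere with at most $5^d$ points $y$. Then $\max_aZ(a)\le2+2\max_y\langle y,\zeta\rangle$, and the square of the right side has $L^p$ norm at most $5^{d/p}Cp\le5Cp$.

This proves (2).

Lemma 8 gives $G\succeq V(\bar\pi)$, so $\|a\|_{G^{-1}}^2\le\omega_i/\nu_i(a)$ for $a\in\mathcal A_i$. Put $\beta=\varepsilon_\ell/(10\varepsilon_{\ell-1})\le1/10$. By $\sqrt{xy}\le\beta x+y/(4\beta)$,
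$$|\langle a,\widehat\theta_\ell-\theta^*\rangle|\le\sqrt{\big(\varepsilon_{\ell-1}+\widehat\Delta_i(a)\big)\frac{\omega_iZ(a)^2}{n_\ell\varepsilon_{\ell-1}}}\le\beta\big(\varepsilon_{\ell-1}+\widehat\Delta_i(a)\big)+\frac{5\omega_iZ(a)^2}{2n_\ell\varepsilon_\ell}.$$
Apply Lemma 9 and note that $\frac32\beta\le\frac12$. This yields
$$E_{i,\ell}\le\beta\,\Psi_i(f_i)+\frac{5\omega_i\Psi_i(Z^2)}{2n_\ell\varepsilon_\ell}.$$
By (2) and Lemmas 7 and 5,
$$\Big\|\frac1M\sum_i\omega_i\Psi_i(Z^2)\Big\|_{L^p}\le\frac{Cp}M\sum_i\omega_i\le Cn_\ell\varepsilon_\ell^2$$
conditionally. The final bound is deterministic, so it also holds unconditionally. Lemma 9 now gives
$$\frac{\bar E_\ell}{\varepsilon_\ell}\le\frac12\,\frac{\bar E_{\ell-1}}{\varepsilon_{\ell-1}}+C,$$
and the lemma follows by induction. ∎

**Proof of Theorem 1.** Consider client $i$ in phase $\ell$. Its two runs of LocalUCB last at most $18n_\ell$ rounds in total. By Lemma 9, they cost at most $36n_\ell E_{i,\ell-1}$ plus their regret against the best arm of $\mathcal S_i$. The latter has $L^p$ norm at most $Cn_\ell\varepsilon_\ell$ by Lemmas 6 and 5. By Lemmas 8 and 9, the design pulls cost at most
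$$16d+\sum_a\pi_i'(a)\nu_i(a)\Delta_i(a)\le16d+36n_\ell\Psi_i(f_i).$$
Summing over clients and phases and using Lemmas 9, 10 and 5,
$$\|R_M(T)\|_{L^p}\le CM\sum_{\ell=1}^L(n_\ell\varepsilon_{\ell-1}+d)\le C\sqrt{dMTp}+CdML .$$
By Markov's inequality, the regret exceeds $e$ times this bound with probability at most $e^{-p}\le\delta/2$. Also $\mathbb ER_M(T)\le\|R_M(T)\|_{L^p}$. This proves both claims for the exact server.

For the sketched server, consider the process in which every answer that violates its specification is replaced by the exact answer. The analysis above applies to this process. By Theorem 3, it differs from the real one with probability at most $\delta/(2MT)$. This adds at most $\delta/2$ to the failure probability and at most 1 to the expected regret. ∎

## Appendix D. Proof of Theorem 2 (Regret Lower Bound)

The arms are fixed and known, so the difficulty must come from the prior on $\theta^*$. We hide a good arm in a Gaussian background and show that adaptive queries cannot detect it.

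An *$H$-strategy* in $\mathbb R^r$ is a randomized procedure that adaptively chooses $x_1,\dots,x_n\in\mathbb R^r$ and observes $\langle x_t,\theta\rangle+\mathcal N(0,1)$. Its *energy* $\sum_t\|x_t\|^2$ must never exceed $H$. Its transcript includes its random seed.

**Lemma 11 (Hidden arm).** *Let $c_0=1/800$. There is an absolute constant $r_0\ge2$ with the following property. Call $r$ admissible if $r=1$ or if $r\ge r_0$ is a power of two. For admissible $r$, there is a list $A$ of $r^4$ unit vectors in $\mathbb R^r$ such that, for every $H>0$ and $\sigma^2=c_0r/H$, there are priors $\mu_0,\mu_1$ and a number $b$ satisfying:*

(a) *Both priors are supported on $\|\theta\|\le3\sigma\sqrt r$.*

(b) *$\max_{a\in A}\langle a,\theta\rangle$ is at most $b$ under $\mu_0$ and at least $b+\sigma\sqrt{\log(er)}$ under $\mu_1$.*

(c) *For every $H$-strategy, the transcript laws under $\mu_0$ and $\mu_1$ are within total variation distance $1/8$.*

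*Proof.* For $r=1$, take $A=\{1\}$, $b=0$, and point masses at $0$ and $\sigma$. The divergence is at most $c_0/2$, so Lemma 4 gives (c). Now let $r$ be a large power of two.

*Step 1: the arms.* Index the coordinates by the field $\mathbb F_r$. For each polynomial $f$ over $\mathbb F_r$ of degree at most 3, include the vector with entries $r^{-1/2}(-1)^{\operatorname{Tr}f(x)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. A uniform element of this list has 4-wise independent uniform signs. So for a fixed symmetric matrix $\Gamma$ and independent uniform $a,a'\in A$,
$$\mathbb E\,a^\top\Gamma a=\frac{\operatorname{tr}\Gamma}r,\qquad\operatorname{Var}(a^\top\Gamma a)\le\frac{2\|\Gamma\|_F^2}{r^2},\qquad\mathbb E(a^\top\Gamma a')^2=\frac{\|\Gamma\|_F^2}{r^2}.\tag{3}$$

Put $s=\sqrt{40\log r}$ and $v=2c_0s^2=\frac1{10}\log r$. Let $\xi\sim\mathcal N(0,I_r)$. Fix an $H$-strategy. Let $Q_0$ be its transcript law when $\theta=\sigma\xi$, and $Q_1$ the law when $\theta=\sigma(\xi+sa)$ with $a$ uniform and independent of $\xi$. We show that $\mathrm{TV}(Q_0,Q_1)\to0$ as $r\to\infty$, uniformly over $H$ and the strategy.

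*Step 2: likelihood ratios.* Work under $\theta=\sigma\xi$, and let $\mathcal F_t$ be generated by the seed and the first $t$ observations. The posterior of $\xi$ is $\mathcal N(m_t,I-\Gamma_t)$ for some $m_t$, where
$$\Gamma_t=I-\Big(I+\sigma^2\sum_{j\le t}x_jx_j^\top\Big)^{-1}.$$
We have $0=\Gamma_0\preceq\Gamma_1\preceq\dots\preceq\Gamma_n\preceq I$, and $\Gamma_{t+1}$ is $\mathcal F_t$-measurable. Moreover,
$$\|\Gamma_n\|_F^2\le\operatorname{tr}\Gamma_n\le\sigma^2H=c_0r.\tag{4}$$
For $z\in\mathbb R^r$, the process
$$\mathcal L_t(z)=\mathbb E\big[e^{\langle z,\xi\rangle-\|z\|^2/2}\mid\mathcal F_t\big]=\exp\big(\langle z,m_t\rangle-\tfrac12z^\top\Gamma_tz\big)$$
is a martingale with mean one. It is the likelihood ratio of the transcript when $\xi$ is shifted by $z$, so $dQ_1/dQ_0=\mathbb E_a\mathcal L_n(sa)$. The explicit formula gives
$$\mathcal L_t(z)\mathcal L_t(z')=\mathcal L_t(z+z')\,e^{z^\top\Gamma_tz'}.\tag{5}$$

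*Step 3: stopping.* In Steps 3 and 4, $a,a'$ are uniform in $A$, independent of each other and of the transcript. Let $\tau_a$ be the largest $t\le n$ with $s^2a^\top\Gamma_ta\le v$. For fixed $a$, this is a stopping time, because $\Gamma_t$ is increasing and predictable.

Put $X_a=\mathcal L_{\tau_a}(sa)$. Optional stopping and (5) give $\mathbb EX_a=1$ and $\mathbb EX_a^2\le e^v$. By (3), (4) and Chebyshev's inequality,
$$\Pr[\tau_a<n]=\Pr[a^\top\Gamma_na>2c_0]\le\frac2{c_0r}.\tag{6}$$

*Step 4: second moment.* Let $\tau=\min\{\tau_a,\tau_{a'}\}$ and $Y=s^2a^\top\Gamma_\tau a'$. By Cauchy–Schwarz, $|Y|\le v$ and $s^2(a+a')^\top\Gamma_\tau(a+a')\le4v$. The latter and (5) give $\mathbb E\mathcal L_\tau(sa+sa')^2\le e^{4v}$. Splitting on whether $\tau=n$, and using (3), (4) and (6),
$$\mathbb EY^2\le\frac{c_0s^4}r+\frac{4v^2}{c_0r}=O\Big(\frac{\log^2r}r\Big).$$
At time $\tau$, one of $X_a,X_{a'}$ is already determined. Applying optional stopping to the other gives
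$$\mathbb EX_aX_{a'}=\mathbb E\,\mathcal L_\tau(sa)\mathcal L_\tau(sa')=\mathbb E\,\mathcal L_\tau(sa+sa')e^Y.$$
Since $|e^Y-1|\le e^v|Y|$, Cauchy–Schwarz yields
$$\mathbb E(\mathbb E_aX_a-1)^2=\mathbb E\,\mathcal L_\tau(sa+sa')(e^Y-1)\le e^{3v}\sqrt{\mathbb EY^2}=O(r^{-1/5}\log r).$$
Finally, $\mathcal L_n(sa)\ge X_a-X_a\mathbf 1\{\tau_a<n\}$. Hence, by (6),
$$\mathrm{TV}(Q_0,Q_1)=\mathbb E\big(1-\mathbb E_a\mathcal L_n(sa)\big)_+\le\mathbb E|1-\mathbb E_aX_a|+\sqrt{\frac{2e^v}{c_0r}}\longrightarrow0.$$

*Step 5: the priors.* Let $\mu_0$ be the law of $\sigma\xi$ conditioned on $\|\xi\|\le2\sqrt r$ and $\max_{a\in A}\langle a,\xi\rangle\le s/2$. Let $\mu_1$ be the law of $\sigma(\xi+sa)$ conditioned on $\|\xi\|\le2\sqrt r$ and $\langle a,\xi\rangle\ge-s/4$.

Both conditioning events have probability tending to one. For the maximum, this follows from $r^4e^{-s^2/8}=1/r$. Conditioning therefore changes each transcript law by $o(1)$ in total variation, so (c) holds for large $r$. Part (a) holds once $s\le\sqrt r$. Part (b) holds with $b=\sigma s/2$, because the planted arm has value at least $3\sigma s/4$ and $s/4\ge\sqrt{\log(er)}$. ∎

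From now on, $n=MT+B$ bounds the total number of observations.

We will describe arm lists with at most $K$ unit vectors. To meet the model exactly, pad each list to length $K$ by repetition. Then perturb its entries by at most $\kappa$ so that they become distinct unit vectors spanning $\mathbb R^d$, each keeping its original label. The information bounds below use only that observation vectors have norm at most 1. The perturbation changes the regret by at most $2\kappa MT$, which a small enough $\kappa$ absorbs into the constant $c$.

**Lemma 12 (Combining blocks).** *Let $r$ be admissible, and let integers $1\le g\le M$, $m\ge1$, $h\ge2$ satisfy*
$$D:=gmhr\le d,\qquad(hr^4)^m\le K.$$
*If $n\ge d^2$, there are arm sets such that every policy has, for some $\|\theta^*\|\le1$,*
$$\Pr\Big[R_M(T)\ge cMT\sqrt{Dm\log(er)/n}\Big]\ge1/16 .$$

*Proof.* *The arms.* Split the clients into $g$ groups, each of size at least $M/(2g)$. Give each group $m$ *tasks*, and each task $h$ *blocks* of $r$ coordinates, with all blocks disjoint. Place a copy of $A$ in every block. An arm of a client is formed by choosing, for each task of its group, one vector from one block of that task, then adding the $m$ vectors and dividing by $\sqrt m$. This gives $(hr^4)^m$ unit vectors.

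*The prior.* Apply Lemma 11 with $H=16n/(gmh)$, so that $\sigma^2=c_0D/(16n)$. Independently for each task $u$, let $J_u=0$ with probability $1/2$, and otherwise let $J_u$ be uniform in $[h]$. Given these indices, draw the blocks of $\theta^*$ independently: block $(u,j)$ comes from $\mu_1$ if $j=J_u$ and from $\mu_0$ otherwise. Unused coordinates are zero. Then $\|\theta^*\|^2\le9\sigma^2D\le d^2/n\le1$.

*One block.* Let $F_{uj}$ be the fraction of the pulls of task $u$'s group that choose block $j$ in task $u$. Let $W_{uj}$ be the sum, over all pulls and conversations, of the squared norm of the observation vector's projection on this block. Thus $\sum_{u,j}W_{uj}\le n$. We claim that
$$\mathbb E[F_{uj}\mid J_u=j]\le\mathbb E[F_{uj}\mid J_u=0]+\Pr[W_{uj}>H\mid J_u=0]+\tfrac18.\tag{7}$$

To see this, build an $H$-strategy for block $(u,j)$. It draws the other tasks from the prior and the other blocks of task $u$ from $\mu_0$. It then simulates the policy, answering each observation by querying its projection on block $(u,j)$ and adding the known contribution of the other coordinates. If the next query would take the energy above $H$, it stops and outputs 1, with all remaining queries equal to zero. Otherwise it outputs $F_{uj}$.

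The output lies in $[0,1]$, and between $F_{uj}$ and $F_{uj}+\mathbf 1\{W_{uj}>H\}$ as computed on the unstopped run. The priors $\mu_0$ and $\mu_1$ correspond to $J_u=0$ and $J_u=j$. So Lemma 11(c) gives (7).

*Averaging.* Average (7) over the $gmh$ blocks. The first term on the right averages to $1/h\le1/2$. The second is at most $2\mathbb EW_{uj}/H$, which averages to at most $2n/(gmhH)=1/8$. Hence the left side averages to at most $3/4$. The variable
$$Y=\frac1{gm}\sum_{u:J_u\ne0}(1-F_{uJ_u})\in[0,1]$$
therefore has $\mathbb EY\ge1/8$, and so $\Pr[Y\ge1/16]\ge1/16$.

The gap of an arm is a sum of nonnegative contributions from its tasks. By Lemma 11(b), task $u$ contributes at least $\sigma\sqrt{\log(er)/m}$ when $J_u\ne0$ and the arm misses block $J_u$. Thus
$$R_M(T)\ge\tfrac12MT\,\sigma\sqrt{m\log(er)}\;Y.$$
This proves the bound under the prior, and hence for some fixed $\theta^*$. ∎

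**Lemma 13 (Choice of parameters).** *The parameters in Lemma 12 can be chosen with $D\ge d/2$ and $m\log(er)\ge c\Lambda$.*

*Proof.* For $x\ge1$, the largest admissible $r\le x$ satisfies $r\ge x/(2r_0)$, and hence $\log(er)\ge c\log(ex)$.

*Case $K\ge d^4$.* Let $m$ be the largest integer in $[1,d/2]$ with $(d/m)^{4m}\le K$. Let $r$ be the largest admissible number not exceeding $d/(2m)$. Take $g=1$ and $h=\lfloor d/(mr)\rfloor\ge2$. Then $d/2\le D\le d$, $(hr^4)^m\le(d/m)^{4m}\le K$, and $\log(er)\ge c\log(ed/m)$.

If $m=\lfloor d/2\rfloor$, then $m\log(er)\ge d/3$. Otherwise, maximality of $m$ gives
$$\log K<4(m+1)\log\frac d{m+1}\le8m\log\frac dm.$$
In both cases $m\log(er)\ge c\Lambda$.

*Case $K<d^4$.* Take $m=1$, and let $r$ be the largest admissible number not exceeding $\max\{1,\frac12(K/k)^{1/4}\}$. Then $2r\le d$ and $\log(er)\ge c\log(eK/k)\ge c\Lambda$.

- If $M\le d/(2r)$, take $g=M$ and $h=\lfloor d/(Mr)\rfloor\ge2$. Then $hr^4\le kr^3\le K$.
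- Otherwise, take $g=\lfloor d/(2r)\rfloor$ and $h=2$. Then $hr^4\le\max\{2,K/8\}\le K$.

In both cases $d/2\le D\le d$. ∎

**Proof of Theorem 2.** If $\Lambda\ge\log(1/\delta)$, the theorem follows from Lemmas 12 and 13.

Otherwise we use the standard two-point argument. Give every client the arms $e_1,\dots,e_d$. Put
$$\Delta^2=\frac{(d-1)\log(1/(4\delta))}{2n},\qquad\theta=\Delta e_1.$$
Under $\theta$, some coordinate $j\ge2$ receives expected energy at most $n/(d-1)$. Let $\theta'=\theta+2\Delta e_j$. The assumption on $n$ gives $\|\theta'\|^2=5\Delta^2\le1$. By Lemma 4, the divergence between the two transcript laws is at most $\log(1/(4\delta))$.

Let $N$ be the number of pulls of arms labelled $e_1$. Lemma 4 gives
$$\Pr\nolimits_\theta[N\le MT/2]+\Pr\nolimits_{\theta'}[N>MT/2]\ge2\delta .$$
So under one of the two parameters, the regret is at least $\Delta MT/2$ with probability at least $\delta$. Finally,
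$$\log\frac1{4\delta}\ge\frac12\log\frac1\delta\ge\frac14\Big(\Lambda+\log\frac1\delta\Big).\qquad∎$$

## Appendix E. Proof of Theorem 3 (Communication Cost)

By Lemma 5, there are at most $2L+18\log_2(K/k)$ server calls. Each costs $O(d^2M)$ with the exact server, which proves the first claim.

Now consider one call to the sketched server, assuming that the earlier calls succeeded. Put $V^{(j)}=2^jI+\sum_iV_i$, so that $V^{(0)}=V$. We show by downward induction that, outside the failure events counted below,
$$\tfrac12V^{(j)}\preceq H_j\preceq\tfrac32V^{(j)}.\tag{8}$$
For $j=J$, this holds because $\sum_i\operatorname{tr}V_i\le17Mn_\ell\le2^J$.

*Inductive step.* If (8) holds for $j+1$, then $\frac12V^{(j)}\preceq H_{j+1}\preceq3V^{(j)}$. Let $\tau_z=z^\top(V^{(j)})^{-1}z$, so that $\sum_z\tau_z\le d$. By Lemma 3(a),
$$\tau_z\le6\|Pz\|^2\le18\tau_z$$
for all $z$, except with probability $2dMe^{-q/32}$.

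Condition on such a sketch $P$. Then $\mathbb EH_j=V^{(j)}$. After conjugation by $(V^{(j)})^{-1/2}$, each summand with $\alpha_z<1$ has norm at most $\tau_z/\alpha_z\le1/q$. The deterministic summands can be split into pieces of norm at most $1/q$. So Lemma 3(b) gives (8), except with probability $2de^{-q/12}$.

The expected number of uploads is at most $18qd$. By the Chernoff bound, there are at most $36qd$ uploads, except with probability $e^{-6qd}$. Including the broadcast, the step costs $O(q(dM+d^2))$.

*Leverage.* By (8) with $j=0$ and Lemma 3(a), $\|Px\|^2$ lies between $\frac13\|x\|_{V^{-1}}^2$ and $3\|x\|_{V^{-1}}^2$ for all $KM$ vectors, except with probability $2KMe^{-q/32}$. This is the required guarantee.

*Regress.* Here $V=G$. Each iteration multiplies $G^{1/2}(\theta-G^{-1}W)$ by $I-\frac12G^{1/2}H_0^{-1}G^{1/2}$, whose eigenvalues lie in $[0,2/3]$ by (8).

The initial error is $\|W\|_{G^{-1}}$. It is at most the Euclidean norm of the reward vector, because $X(I+X^\top X)^{-1}X^\top\preceq I$ for any design matrix $X$. There are at most $2^J$ rewards, and each exceeds $q$ in absolute value with probability at most $2e^{-(q-1)^2/2}$. If none does, the final error is at most $(2/3)^q\,q\,2^{J/2}\le1$ for large $C_1$. The iterations cost $O(qdM)$.

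*Total.* The failure probabilities over all calls sum to at most $(KMT)^Ce^{-q/32}$, which is at most $\delta/(2MT)$ for large $C_1$. Each call costs $O(Jq(dM+d^2))$. The number of calls, $J$ and $q$ are all $O(\log(KMT/\delta))$, which proves the second claim. ∎

## Appendix F. Related Work

**Linear bandits with fixed arms.** For one client, Bubeck et al. [2012] obtain expected regret $O(\sqrt{dT\log K})$ with bounded rewards. Wang [2026] obtains $O(d\sqrt T)$ for every compact arm set. Maiti et al. [2026] identify an $\epsilon$-optimal arm with $O(d\log(K/(d\delta))/\epsilon^2)$ samples, by selecting $d$ candidates and running a multi-armed algorithm on them. Our shortlist follows this idea. We additionally control the regret incurred while exploring, and divide the candidates among the clients.

**Lower bounds.** Products of $m$ multi-armed problems have $(d/m)^m$ arms and give lower bounds of order $\sqrt{dTm}$; see Lattimore and Szepesvári [2020] for the technique and Maiti et al. [2026] for identification. For $K$ polynomial in $d$, this is only $\Omega(\sqrt{dT})$. The logarithmic factors of Li et al. [2019] require arm sets that change over time.

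For bandits with expert advice, Ito [2024] (for restricted learners) and Chase et al. [2025] prove the analogue of our single-client rate by hiding one special block among many. We borrow that outline and the product construction. Their blocks are hard because the advice is repeatedly redrawn, which is impossible with fixed arms. Lemma 11 supplies the replacement. That lemma concerns testing the optimal value of an arm set. Estimating this value is the subject of *Optimal-Value Estimation in Linear Bandits* (arXiv:2612.11476), with whose results we have not compared the lemma.

**Federated linear bandits.** Huang et al. [2021] introduced the multi-client G-optimal design, computed at the server from the clients' arm directions. FedConPE and MACO use conversations to avoid it. Lemma 7 shows that $O(\log(eK/k))$ distributed iterations achieve the target value $d$ of such a design within a constant factor. Communication nearly linear in $dM$ was known for identical arm sets [Wang et al., 2020] and for contexts drawn from a common known distribution [Amani et al., 2023]. Neither setting covers arbitrary heterogeneous arm sets.

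**Techniques.** Several components of FedGWD are adapted from earlier work.

- Inverse-gap weights go back to Abe and Long [1999]. Simchi-Levi and Xu [2022] analyze them by induction over phases, and Zhu et al. [2022] combine them with optimal design on rescaled arms.
- Lemma 7 adapts the averaged multiplicative iteration of Cohen et al. [2019], adding a separate normalization for each client and a cap on the weights.
- The bonus in LocalUCB is of the type proposed by Simchi-Levi, Zheng and Zhu [2022].
- Doubly exponential schedules are standard in batched bandits; see Ren et al. [2024] and Ma et al. [2026].
- Algorithm 2 follows the distributed regression approach of Ghadiri et al. [2024], with the chain of regularizers used by Kapralov et al. [2014].
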